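\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\PA}{\mathrm{pa}}
\newcommand{\FA}{\mathrm{fa}}
\newcommand{\CH}{\mathrm{ch}}
\newcommand{\AN}{\mathrm{an}}
\newcommand{\NE}{\mathrm{ne}}
\newcommand{\EL}{\mathrm{el}}
\newcommand{\dna}{\not\rightsquigarrow}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{The Optimal Sample Size for Learning Non-Ancestral Relations\\ and Causal Structure with Typical Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

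\begin{document}
\maketitle

\begin{abstract}
Sample guarantees for learning a causal directed acyclic graph (DAG) usually assume that certain partial correlations are bounded away from zero. Such assumptions often fail even when the edge weights are drawn at random. In this work we drop them, and determine how many samples are needed to learn the definite non-ancestral relations, or the whole Markov equivalence class, of a well-conditioned linear Gaussian model with randomly perturbed weights. Up to factors polynomial in the number $p$ of variables, $4^d$ samples are necessary and sufficient for DAGs of in-degree at most $d$. If the degree is unrestricted and the undirected cliques of the equivalence class have at most a fixed number $s$ of vertices, the answer is $p^{2s+O(1)}$. The lower bounds hold for every estimator, and they remain exponential when only a constant fraction of the non-ancestral relations is sought. The upper bounds are attained by one constraint-based algorithm, whose running time has the same order up to polynomial factors.
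\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) specifies a causal model in which each variable is generated from its parents and independent noise \citep{sgs}. When the equations are linear and the noise is Gaussian with unknown variances, observational data determine at most the Markov equivalence class of the DAG. This class is summarized by a completed partially directed acyclic graph (CPDAG). Chen, Drton and Shojaie \citep{cds} call a vertex $u$ \emph{definite non-ancestral} (DNA) to $v$ if $u$ is an ancestor of $v$ in no member of the class. They propose to learn such relations first, in order to lower the statistical and computational cost of structure learning.

Their sample guarantees, like those for the PC algorithm \citep{kalisch}, require certain partial correlations to be bounded away from zero. Some restriction is unavoidable, because no method is consistent uniformly over all edge weights \citep{robins}. However, Uhler, Raskutti, B\"uhlmann and Yu \citep{uhler} showed that \emph{strong faithfulness} conditions of this kind fail with substantial probability for random weights. They concluded that the PC algorithm has fundamental limitations, and left open how far other methods share them. The underlying question is how many samples structure learning needs when the weights are typical and nothing is assumed about partial correlations.

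In this work we answer this question. In the spirit of smoothed analysis \citep{spielman}, the graph and the error variances are arbitrary, and the weights are independent with bounded densities. For a clique $K$ of undirected edges in the CPDAG of $G$, possibly a single vertex, let $\PA^*(K)$ be the set of vertices with a directed edge into $K$. Define
\begin{equation}\label{eq:N}
N(G)=\max_K \binom{|K|+|\PA^*(K)|}{\le |K|},
\qquad\text{where}\quad \binom{m}{\le k}=\sum_{j=0}^k\binom mj .
\end{equation}
We show that, up to factors polynomial in the number $p$ of variables, $N^2$ samples are necessary and sufficient for learning the DAGs with $N(G)\le N$. The optimal sample size is $4^d$ for in-degree at most $d$, and it is $p^{2s+O(1)}$ for undirected cliques of a fixed maximal size $s$. The lower bounds apply to all estimators, including score-based and Bayesian ones. The upper bound comes with an algorithm whose running time is also $N^2$ up to polynomial factors. Since polynomially many samples suffice once a topological ordering is known, the whole superpolynomial cost lies in the ancestral relations.

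Existing guarantees fall into three groups. The first assumes signal conditions, such as strong faithfulness and its variants \citep{kalisch,sondhi,cds} or a beta-min condition for all orderings \citep{vdgb}. The volume of the weights that violate strong faithfulness is studied in \citep{uhler,lin}. These works do not bound the sample size needed by arbitrary estimators, and the general volume bound of \citep{uhler} has an unspecified exponent that depends on the graph. The second group assumes equal or suitably ordered error variances, which reveal a topological ordering directly \citep{ghoshal,cdw,gao}. The third group counts queries to an error-free independence oracle \citep{marvel,shiragur}. Here Franquesa Mon\'es, Zhang and Uhler \citep{gas} recently showed that $p^{O(s)}$ queries suffice and $2^{\Omega(s)}$ are needed.

Query bounds do not translate into sample bounds. An estimator may use the whole sample covariance matrix, so a lower bound for queries says nothing about it. In the other direction, dependence along long paths is exponentially weak, so some tests will err. The later tests then depend on the weights, and a union bound over the tests of the oracle algorithm is invalid. We construct an algorithm whose decisions are, with high probability, a function of the graph alone, even though some of its tests are unreliable.

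Several ingredients come from earlier work. Removing sinks from a moral graph and watching for edges that disappear is the idea of \citep{squires}; see also \citep{marvel,cds}. One of our tests is a quantitative form of the rule on minimal dependences in \citep{claassen,cds}. Our lower bound hides missing edges in a clique, as the query bounds of \citep{zhang,gas} do, and it uses the order-invariant Wishart prior of \citep{geiger}.

\section{Graphical preliminaries}

We use the terminology of \citep{lauritzen}. Throughout, $G=(V,E)$ is a DAG on $p\ge2$ vertices. The words \emph{first}, \emph{last} and \emph{later} refer to one fixed topological ordering unless we say otherwise. The parents, children and ancestors of $v$ are denoted $\PA(v)$, $\CH(v)$ and $\AN(v)$, and $\FA(v)=\PA(v)\cup\{v\}$. Each vertex is its own ancestor and descendant. A set $A$ is \emph{ancestral} if $\AN(A)=A$. We write $G_A$ for the subgraph induced by $A$.

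A \emph{v-structure} is a triple $u\to w\leftarrow v$ with $u,v$ non-adjacent. The \emph{moral graph} of a DAG joins two vertices if they are adjacent or have a common child. Vertices $u,v$ are \emph{d-separated} given $S$ if $S$ separates them in the moral graph of $G_{\AN(S\cup\{u,v\})}$.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures. The CPDAG $G^*$ has the skeleton of $G$, and an edge is directed in it when all equivalent DAGs agree on its direction. It can be computed from the skeleton and the v-structures by Meek's rules \citep{meek}. The connected components of its undirected part are the \emph{chain components}. All edges inside a chain component are undirected, and all its vertices have the same parents outside it \citep{andersson}. If $G$ has in-degree at most $d$ and the undirected cliques of $G^*$ have size at most $s$, then the last vertex of $K$ in \eqref{eq:N} shows that $|K|+|\PA^*(K)|\le d+1$. Hence
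\begin{equation}\label{eq:Nbound}
N(G)\le\binom{d+1}{\le s}\le 2^{d+1}.
\end{equation}

We write $u\dna v$ if $u$ is not an ancestor of $v$ in any DAG equivalent to $G$, and $D^{\dna}(G)$ for the set of these pairs. We use two facts from \citep[Lemmas 1 and 2]{cds}. First, $u\dna v$ if and only if $G^*$ has no path from $u$ to $v$ whose edges are all undirected or point forward. Thus $D^{\dna}(G)$ is easily computed from $G^*$. Second, if $x,y$ are d-separated given $W$ but not given $W\cup\{t\}$, then $t\dna v$ for all $v\in W\cup\{x,y\}$.

\section{DNA relations from moral graphs}\label{sec:graph}

In this section we fix an ancestral set $A$ and let $M$ be the moral graph of $G_A$. Neighbors, cliques and connectivity refer to $M$, while children and descendants refer to $G_A$. We write $\NE(C)$ for the vertices outside $C$ with a neighbor in $C$. All proofs are in the appendix.

\begin{definition}[Terminal sets]
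An edge of $M$ is spurious if its endpoints are not adjacent in $G$. A set $D\subseteq A$ is terminal if it contains all children of its vertices and no endpoint of a spurious edge.
\end{definition}

The edges of $M$ that meet a terminal set are edges of $G$, and removing the set leaves an ancestral set. We look for terminal sets in a short list that can be computed from $M$ alone.

\subsection{Candidates}

A vertex is \emph{simplicial} if its neighbors form a clique. A set is \emph{eliminable} if its vertices can be deleted from $M$ one at a time, each being simplicial when it is deleted. A simplicial vertex stays simplicial when other vertices are deleted. Therefore unions of eliminable sets are eliminable, and each $Z\subseteq A$ has a largest eliminable set $\EL(Z)$ disjoint from it. This set is found by deleting simplicial vertices outside $Z$, in any order, until none is left.

At most $p$ maximal cliques meet $\EL(\emptyset)$, because each of them consists of its earliest deleted vertex and the neighbors that this vertex has at that time. For a budget $N\ge1$, let $\cZ$ consist of $\emptyset$ and all sets $Q\setminus R$ such that
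\[
Q\text{ is a maximal clique meeting }\EL(\emptyset),\qquad R\subseteq Q,\qquad \binom{|Q|}{\le|R|}\le N .
\]
Then $|\cZ|\le 2pN$.

\begin{definition}[Candidates]
Let $Z\in\cZ$, and let $xy$ be an edge of $M$ with $x,y\notin\EL(Z)$. Let $T$ be the union of those connected components of $\EL(Z)$ that contain a common neighbor of $x$ and $y$. If $T\ne\emptyset$, we call $(x,y,T)$ a candidate and write $F=A\setminus T$. The candidate is valid if $T$ is terminal, $xy$ is spurious, and $x,y$ have no common child in $F$.
\end{definition}

\begin{lemma}[Valid candidates]\label{lem:valid}
Let $N\ge N(G)$.
\begin{itemize}
\item[(i)] If $(x,y,T)$ is valid, then $T$ is the set of descendants of the common children of $x$ and $y$. Moreover, $x,y$ are d-separated given $F\setminus\{x,y\}$, and $t\dna v$ for all $t\in T$ and $v\in F$.
\item[(ii)] If $M$ has a spurious edge, then a valid candidate exists.
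\end{itemize}
\end{lemma}

\subsection{Refuting invalid candidates}

For an invalid candidate, $x$ and $y$ may be d-connected only through long paths, which finite samples do not reveal. The next lemma shows that other evidence is always available. It is either a local configuration or an exact d-separation.

\begin{lemma}[Invalid candidates]\label{lem:invalid}
Let $N\ge N(G)$. If a candidate $(x,y,T)$ is not valid, then one of the following holds.
\begin{itemize}
\item[(a)] The vertices $x,y$ are adjacent in $G$ or have a common child in $F$.
\item[(b)] Some common neighbor $t\in T$ of $x$ and $y$ has a child in $F$.
\item[(c)] For some edge $uv$ of $M$ that meets $T$ and some $Z\in\cZ$, the vertices $u,v$ are d-separated given $(F\cup Z)\setminus\{u,v\}$.
\end{itemize}
\end{lemma}

\section{Learning DNA relations with typical weights}\label{sec:learning}

We consider the linear structural equation model
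\[
X=B^TX+\varepsilon ,
\]
where $B=(\beta_{uv})$ vanishes outside $E$. The errors are independent and centered, with variances $\omega_v>0$ and $\mathbb E\varepsilon_v^4\le\mu\omega_v^2$. The weights $\beta_{uv}$, $u\to v\in E$, are independent of each other and of the errors, and have densities bounded by $\phi\ge1$. Their laws may differ and are unknown. For example, we may take arbitrary weights and perturb each by uniform noise on an interval of length $1/\phi$. The matrix $B$ is drawn once, and we then observe $n$ independent copies of $X$.

Let $\Sigma$ be the covariance matrix of $X$ given $B$. For $\kappa\ge1$, let $\cE_\kappa$ be the event that all eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. We fix an error probability $\delta\in(0,1/2]$ and put
\[
L=p\phi\kappa/\delta .
\]
For distinct $x,y\in F\subseteq V$, let $\rho_F(x,y)$ be the partial correlation of $X_x$ and $X_y$ given $X_{F\setminus\{x,y\}}$. It vanishes under d-separation. Its sample version $\hat\rho_F(x,y)$ is computed from $S_n=n^{-1}\sum_i X^{(i)}X^{(i)T}$.

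\subsection{Small partial correlations}

Let $\Lambda=(I-B)^{-1}$ be the matrix of total effects. Let $\cH$ be the event that $|\Lambda_{wz}|\ge L^{-5}|\Lambda_{wt}|$ for every vertex $w$ and every edge $t\to z$.

\begin{lemma}[Probability of a misleading test]\label{lem:anti}
We have $\PP{\cH^c}\le\delta/8$. For each $a\ge1$ there is a constant $c(a)$, depending only on $a$, such that the following holds for all fixed $F\subseteq V$, distinct $x,y\in F$ and $0<\tau\le1/e$.
\begin{itemize}
\item[(i)] If $x,y$ are adjacent in $G$ or have a common child in $F$, then
\[
\PP{\cE_\kappa,\ |\rho_F(x,y)|\le\tau}\le L^{c(1)}\tau\log(1/\tau).
\]
\item[(ii)] If $t\notin F$ has a child in $F$, then
\[
\PP{\cE_\kappa\cap\cH,\ |\rho_F(x,y)|\le\tau,\ |\rho_{F\cup\{t\}}(x,y)|\ge L^{-a}}\le L^{c(a)}\tau\log(1/\tau).
\]
\end{itemize}
\end{lemma}

Part (ii) is a robust version of the DNA rule: a vertex that turns a near-independence into a clear dependence is unlikely to have a child in $F$. The nearly linear dependence on $\tau$ is what gives the optimal sample size, and it requires the event $\cH$. In the graph $x\to t\leftarrow y$, $t\to z$, for instance, the partial covariance of $x,y$ given $z$ contains the factor $\beta_{tz}^2$, which is below $\tau$ with probability of order $\sqrt\tau$ for uniform weights on $[-1,1]$. The event $\cH$ removes all degeneracies of this kind at once, for every set $F$.

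\subsection{The algorithm}

Algorithm~\ref{alg} removes one valid candidate in each round. Its three tests correspond to the three cases of Lemma~\ref{lem:invalid}.

\begin{algorithm}[t]
\caption{Structure learning via terminal sets}\label{alg}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$S_n$, a budget $N$, thresholds $\lambda_0\le\lambda_1$}
\Output{A CPDAG and its DNA relations}
$A\gets V$\;
\Repeat{no candidate is accepted}{
$M\gets$ the graph on $A$ that joins $u,v$ if $|\hat\rho_A(u,v)|>\lambda_0$\;
Accept each candidate $(x,y,T)$ of $M$ that satisfies, with $F=A\setminus T$,\newline
(T1) $|\hat\rho_F(x,y)|\le\lambda_0$,\newline
(T2) $|\hat\rho_{F\cup\{t\}}(x,y)|>\lambda_1$ for all common neighbors $t\in T$ of $x,y$,\newline
(T3) $|\hat\rho_{F\cup Z\cup\{u,v\}}(u,v)|>\lambda_0$ for all edges $uv$ meeting $T$ and all $Z\in\cZ$\;
\If{some candidate is accepted}{
Take the lexicographically smallest one\;
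Record the edges of $M$ that meet $T$, and set $A\gets F$\;}
}
Record all edges of $M$, and take the recorded edges as the skeleton\;
Orient $u\to t\leftarrow v$ whenever $u,v$ are non-adjacent neighbors of $t$ that were still in $A$ after $t$ was removed\;
Apply Meek's rules, and \Return the resulting graph and its DNA relations.
\end{algorithm}

\begin{theorem}[Sample guarantee]\label{thm:upper}
There are absolute constants $c,c_0,c_1$ with the following property. Let $G$ be any DAG, let $N(G)\le N\le2^p$, and suppose that
\[
n\ge \mu N^2L^{c}.
\]
Then Algorithm~\ref{alg} with $\lambda_0=L^{-c_0}/N$ and $\lambda_1=L^{-c_1}$ satisfies
\[
\PP{\cE_\kappa\text{ holds and the output is not }(G^*,D^{\dna}(G))}\le\delta .
\]
It uses $O(np^2)+N^2p^{O(1)}$ arithmetic operations.
\end{theorem}

If a topological ordering is known, each edge $u\to v$ can be decided by a single test, with $F$ consisting of $v$ and its predecessors. By Lemma~\ref{lem:anti}(i), $\mu L^{O(1)}$ samples then suffice for every DAG. The factor $N^2$ is thus the price of learning the ordering. We show next that it cannot be avoided.

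\section{Lower bounds for DNA learning}

For a class $\mathcal G$ of DAGs on $p$ vertices, let $n^*(\mathcal G)$ be the smallest $n$ for which some estimator $\hat D$, possibly randomized, satisfies
\begin{equation}\label{eq:risk}
\PP{\cE_2\text{ holds and }\hat D\ne D^{\dna}(G)}\le 1/2
\end{equation}
for all $G\in\mathcal G$, all Gaussian errors, and all laws of independent weights with densities bounded by $20p$. Theorem~\ref{thm:upper} gives $n^*(\mathcal G)\le p^{O(1)}\max_{G\in\mathcal G}N(G)^2$.

For $k,m\ge2$ with $km\le p$, let $\cP=(P_1,\dots,P_m)$ be an ordered partition of $\{1,\dots,km\}$ into blocks of size $k$. Order these vertices by block, and within blocks by label. Let $G_\cP$ be the complete DAG for this order, minus the edge between the last two vertices of each of $P_1,\dots,P_{m-1}$. The other $p-km$ vertices are isolated. Let $\mathcal G_{k,m}$ be the class of all these DAGs.

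\begin{theorem}[Necessary sample size]\label{thm:lower}
The DAGs in $\mathcal G_{k,m}$ have in-degree less than $km$, and their CPDAGs have undirected cliques of size at most $k$.
\begin{itemize}
\item[(i)] We have $n^*(\mathcal G_{k,m})\ge\frac13\,m^{2km/(m-1)}-100p^2$.
\item[(ii)] Let $p=2k\ge6$ and $0<\alpha\le1$. Suppose that in \eqref{eq:risk} we count as correct every subset of $D^{\dna}(G)$ that contains at least a fraction $\alpha$ of its elements. Then $\mathcal G_{k,2}$ still requires $n\ge 4^{\sqrt\alpha\,p}-100p^2$.
\end{itemize}
\end{theorem}

The proof bounds the Bayes risk under a Wishart-type prior. The bounds therefore hold even for a statistician who knows the law of the parameters and has unlimited computing time.

\section{Applications}

\subsection{Optimal sample sizes}

\begin{corollary}[Matching bounds]\label{cor:opt}
There is an absolute constant $c$ such that the following holds.
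\begin{itemize}
\item[(i)] For the DAGs with $N(G)\le N$, where $16\le N\le 2^p$,
\[
\tfrac1{48}N^2-100p^2\le n^*\le N^2p^c .
\]
\item[(ii)] For the DAGs with in-degree at most $d$, where $3\le d<p$,
\[
\tfrac13\,4^d-100p^2\le n^*\le 4^dp^c .
\]
\item[(iii)] If in addition the undirected cliques have size at most $s$, where $2\le s\le(d+1)/2$,
\[
\frac13\left\lfloor\frac{d+1}{s}\right\rfloor^{2s}-100p^2\le n^*\le\left(\frac{e(d+1)}{s}\right)^{2s}p^c .
\]
\end{itemize}
The same bounds hold for learning the CPDAG.
\end{corollary}

In particular, polynomially many samples suffice in (ii) if and only if $d=O(\log p)$, and in (iii) if and only if $s\log((d+1)/s)=O(\log p)$. Whenever they suffice, so does polynomial time. For $d=p-1$ and fixed $s$, part (iii) gives $n^*=p^{2s+O(1)}$ as $p\to\infty$, where the $O(1)$ term is bounded independently of $s$.

\subsection{Random DAGs}

The expensive graphs are rare, even among dense ones.

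\begin{corollary}[Erd\H{o}s--R\'enyi DAGs]\label{cor:er}
Let $G$ contain each edge compatible with an unknown ordering independently with probability $q\le1/2$. Then $N(G)\le p^2$ with probability $1-O(1/p)$, uniformly in $q$. Suppose further that $\omega_v\in[1,2]$, and that the weights are centered with variances at most $\sigma^2\le1$, where $\sigma^2qp\le\log p$. Then Algorithm~\ref{alg} recovers $G^*$ with probability at least $1-2\delta-O(1/p)$, with sample size and running time polynomial in $p$, $\phi$, $\mu$ and $1/\delta$.
\end{corollary}

\section{Conclusion}

For typical edge weights, the cost of learning DNA relations and CPDAGs is governed by the undirected cliques of the CPDAG and their parents. Where these are large, every method needs exponentially many samples in the worst case. Where $N(G)$ is polynomial, no signal condition has to be assumed.

The polynomial factor in Theorem~\ref{thm:upper} is large and we have not tried to reduce it, so our thresholds are not meant for practical use. The bounds in Corollary~\ref{cor:opt}(iii) also differ by a factor $e^{O(s)}$, and the lower bounds use perturbations of order $1/p$. Sharpening these points, and allowing latent variables, are left for future work.

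\begin{thebibliography}{99}\small
\bibitem{andersson} S.~A. Andersson, D.~Madigan and M.~D. Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. \emph{Ann. Statist.} 25.
\bibitem{cds} W.~Chen, M.~Drton and A.~Shojaie (2021). Definite non-ancestral relations and structure learning. arXiv:2105.10350.
\bibitem{cdw} W.~Chen, M.~Drton and Y.~S. Wang (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika} 106.
\bibitem{claassen} T.~Claassen and T.~Heskes (2011). A logical characterization of constraint-based causal discovery. \emph{UAI}.
\bibitem{gas} M.~Franquesa Mon\'es, J.~Zhang and C.~Uhler (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
\bibitem{gao} M.~Gao, W.~M. Tai and B.~Aragam (2022). Optimal estimation of Gaussian DAG models. \emph{AISTATS}.
\bibitem{geiger} D.~Geiger and D.~Heckerman (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. \emph{Ann. Statist.} 30.
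\bibitem{ghoshal} A.~Ghoshal and J.~Honorio (2018). Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}.
\bibitem{kalisch} M.~Kalisch and P.~B\"uhlmann (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} 8.
\bibitem{lauritzen} S.~L. Lauritzen (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem{lin} S.~Lin, C.~Uhler, B.~Sturmfels and P.~B\"uhlmann (2014). Hypersurfaces and their singularities in partial correlation testing. \emph{Found. Comput. Math.} 14.
\bibitem{meek} C.~Meek (1995). Causal inference and causal explanation with background knowledge. \emph{UAI}.
\bibitem{marvel} E.~Mokhtarian, S.~Akbari, A.~Ghassami and N.~Kiyavash (2021). A recursive Markov boundary-based approach to causal structure learning. \emph{KDD Workshop on Causal Discovery}.
\bibitem{robins} J.~M. Robins, R.~Scheines, P.~Spirtes and L.~Wasserman (2003). Uniform consistency in causal inference. \emph{Biometrika} 90.
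\bibitem{shiragur} K.~Shiragur, J.~Zhang and C.~Uhler (2024). Causal discovery with fewer conditional independence tests. \emph{ICML}.
\bibitem{sondhi} A.~Sondhi and A.~Shojaie (2019). The reduced PC-algorithm: improved causal structure learning in large random networks. \emph{J. Mach. Learn. Res.} 20.
\bibitem{spielman} D.~A. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51.
\bibitem{sgs} P.~Spirtes, C.~Glymour and R.~Scheines (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
\bibitem{squires} C.~Squires, J.~Amaniampong and C.~Uhler (2020). Efficient permutation discovery in causal DAGs. arXiv:2011.03610.
\bibitem{uhler} C.~Uhler, G.~Raskutti, P.~B\"uhlmann and B.~Yu (2013). Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} 41.
\bibitem{vdgb} S.~van de Geer and P.~B\"uhlmann (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \emph{Ann. Statist.} 41.
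\bibitem{zhang} J.~Zhang, K.~Shiragur and C.~Uhler (2024). Membership testing in Markov equivalence classes via independence queries. \emph{AISTATS}.
\end{thebibliography}

\clearpage
\section{Appendix}

\subsection{Proofs of the graphical results}

We begin with three auxiliary lemmas. The first is a standard fact about DAGs. The other two use the conventions of Section~\ref{sec:graph}.

\begin{lemma}[Re-rooting]\label{lem:root}
Suppose that $G_C$ has no v-structure and that all vertices of $C$ have the same set $P$ of parents outside $C$. For each $v\in C$, the edges in $C$ can be reoriented, without v-structures in $C$, to give an equivalent DAG in which $v$ has no parent in $C$. In particular, all edges in $C$ are undirected in $G^*$.
\end{lemma}

\begin{proof}
The skeleton of $G_C$ is chordal. It therefore has an acyclic orientation without v-structures that starts at any given vertex \citep[Chapter 2]{lauritzen}. Use this orientation inside $C$. A directed cycle would have to leave $C$ and return through $P$. This is impossible, since no vertex of $P$ is a descendant of $C$ in $G$. Colliders outside $C$ are unaffected. In both DAGs, the v-structures with collider in $C$ are exactly those formed by two non-adjacent vertices of $P$.
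\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
Terminal sets are eliminable. Components of eliminable sets are eliminable, and components of terminal sets are terminal. Let $C$ be nonempty and connected.
\begin{itemize}
\item[(i)] If $C$ is eliminable, then $\NE(C)$ is a clique, and some $t^*\in C$ is adjacent to all of $\NE(C)$.
\item[(ii)] If $C$ is terminal, then its first vertex is a child of every vertex of $\NE(C)$ and an ancestor of every vertex of $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Delete a terminal set in reverse topological order. When a vertex is deleted, its remaining neighbors are its parents, which form a clique. The claims about components are immediate.

For (i), let $t^*$ be the vertex of $C$ that is deleted last, and let $z\in\NE(C)$. Take a shortest path from $t^*$ to $z$ with interior in $C$. If the interior were nonempty, its earliest deleted vertex would have two non-adjacent remaining neighbors. So $t^*$ is adjacent to $z$. As $t^*$ is simplicial when deleted, $\NE(C)$ is a clique.

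For (ii), we may take $t^*$ to be the first vertex of $C$. Edges between $\NE(C)$ and $C$ belong to $G$ and point into $C$. A shortest path within $C$ from $t^*$ to another vertex consists of edges of $G$. It has no collider, since parents of a common child are adjacent in $M$. Its first edge points away from $t^*$, so the path is directed.
\end{proof}

\begin{lemma}[Covering a clique]\label{lem:clique}
Let $N\ge N(G)$, let $D$ be terminal, and let $Y$ be a clique disjoint from $D$. Then some $Z\in\cZ$ satisfies $Z\cap D=\emptyset$ and $Y\cap\EL(\emptyset)\subseteq Z$. Consequently, $D\subseteq\EL(Z)$ and $\EL(Z)\cap Y=\emptyset$.
\end{lemma}

\begin{proof}
If $Y\cap\EL(\emptyset)=\emptyset$, take $Z=\emptyset$. Otherwise, let $Z\supseteq Y$ be maximal among the cliques disjoint from $D$, and extend it to a maximal clique $Q$ of $M$. Then $Q$ meets $\EL(\emptyset)$, and $Z=Q\setminus R$ with $R=Q\cap D$. We must show that $\binom{|Q|}{\le|R|}\le N$, and we may assume $R\ne\emptyset$.

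Let $C\supseteq R$ be the set of vertices in $D$ that are adjacent to all of $Z$, and let $v\in C$. Since $D$ is terminal, $Z\subseteq\PA(v)$. The set $\PA(v)\setminus D$ is a clique, so it equals $Z$ by maximality. A parent of $v$ in $D$ is adjacent in $M$ to all of $Z$, so it lies in $C$. Thus $\PA(v)\setminus C=Z$ for all $v\in C$. Moreover, $G_C$ has no v-structure, because no spurious edge meets $D$. By Lemma~\ref{lem:root}, $R$ lies in one chain component.

Let $K\supseteq R$ be the intersection of $Q$ with this component. All other vertices of $Q$ are parents of the last vertex of $R$, so $Q\subseteq K\cup\PA^*(K)$. The claim now follows from \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
(i) The set $T$ contains the common children of $x,y$ and is closed under taking children. Each component $C$ of $T$ has $x,y\in\NE(C)$. By Lemma~\ref{lem:elim}(ii), it consists of descendants of a common child. This proves the description of $T$. The set $F$ is ancestral, and $x,y$ are not adjacent in the moral graph of $G_F$. So they are d-separated given $F\setminus\{x,y\}$. Adding any $t\in T$ d-connects them, which gives the DNA relations.

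(ii) Let $y$ be the last endpoint of any spurious edge. The set $D$ of descendants of $y$ other than $y$ is terminal. Let $\Gamma\ne\emptyset$ be the set of vertices joined to $y$ by a spurious edge. All neighbors of $y$ outside $D$ lie in $\PA(y)\cup\Gamma$. For $x\in\Gamma$, let $W_x$ consist of $x$, $y$ and their common neighbors outside $D$. We claim that there are $x\in\Gamma$ and $Z\in\cZ$ with
\begin{equation}\label{eq:W}
D\subseteq\EL(Z),\qquad \EL(Z)\cap W_x=\emptyset .
\end{equation}

If $\EL(\FA(y))\cap\Gamma=\emptyset$, take any $x\in\Gamma$ and apply Lemma~\ref{lem:clique} with $Y=\FA(y)$. Then $\EL(Z)\subseteq\EL(\FA(y))$, so $\EL(Z)$ avoids $\FA(y)\cup\Gamma\supseteq W_x$. Otherwise, eliminate $\EL(\FA(y))$ starting with $D$, and let $x$ be the earliest deleted vertex of $\Gamma$. Together with its neighbors at that time, $x$ forms a clique $Y$ that contains $W_x$ and avoids $D$. Lemma~\ref{lem:clique} again gives \eqref{eq:W}.

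Let $T$ be the set defined by $Z$ and $xy$. The common children of $x,y$ lie in $D$, and hence in $T$. In particular $T\ne\emptyset$. By \eqref{eq:W}, every common neighbor of $x,y$ in $\EL(Z)$ lies in some component $C$ of $D$. The clique $\NE(C)$ contains $x,y$ and avoids $D$, so $\NE(C)\subseteq W_x$. Hence $C$ is also a component of $\EL(Z)$. Thus $T$ is a union of components of $D$, and the candidate is valid.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invalid}]
Suppose that (a) fails. Then some component $C$ of $T$ is not terminal. It is eliminable, and $x,y\in\NE(C)\subseteq F$. Let $z$ be the last vertex of $\NE(C)$. Let $C^+$ be the set of vertices in $C$ with a descendant in $F$, and put $C^0=C\setminus C^+$. The set $C^0$ is closed under taking children. Each vertex of $C^+$ has a descendant in $\NE(C)$ and therefore precedes $z$.

\emph{Case 1: some spurious edge meets $C^0$ or joins $z$ to $C$.} We show (c). If a spurious edge meets $C^0$, let $v$ be the last vertex of $C^0$ on such an edge $uv$, and let $D$ be the set of descendants of $v$ other than $v$. Otherwise let $v=z$ and $D=C^0$, and choose $u\in C$ with $uv$ spurious. In both situations, $D$ is terminal and avoids $F\cup\FA(v)\cup\{u\}$, one of $u,v$ lies in $C$, and
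\begin{equation}\label{eq:children}
\CH(v)\cap(C\cup\NE(C))\subseteq D .
\end{equation}
Apply Lemma~\ref{lem:clique} with $Y=\FA(v)$, and put $S=F\cup Z\cup\{u,v\}$. Since $T\subseteq\EL(\emptyset)$, we have $\FA(v)\subseteq S$. Since $D$ avoids $S$ and is closed under taking children, it avoids $\AN(S)$.

The moral graph of $G_{\AN(S)}$ is a subgraph of $M$. Suppose that it has a path from $u$ to $v$ with interior outside $S$. The interior lies in $T$, and hence in $C$. Let $w$ be the neighbor of $v$ on the path, so that one of $w,v$ lies in $C$. The vertex $w$ is not a parent of $v$, because either $w\notin S$ or $w=u$. So $w$ is a child of $v$, or $w$ and $v$ have a common child in $\AN(S)$. Either way, $v$ has a child in $\AN(S)\cap(C\cup\NE(C))$. This contradicts \eqref{eq:children}, and (c) follows.

\emph{Case 2: there is no such spurious edge.} We show (b). Now $C^0$ is terminal, so $C^+\ne\emptyset$. We first find $t\in C^+$ that is adjacent to all of $\NE(C)$. Take $t^*$ from Lemma~\ref{lem:elim}(i). If $t^*\in C^+$, let $t=t^*$. Otherwise let $C'$ be the component of $C^0$ that contains $t^*$. Then $\NE(C')$ is a clique containing $\NE(C)$. As $C$ is connected, this clique also contains some $t\in C^+$.

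The vertex $t$ is a common neighbor of $x$ and $y$. The edge $tz$ is not spurious and $t$ precedes $z$. Hence $t\to z$, and (b) holds.
\end{proof}

\subsection{Proofs of the sample guarantee}

The \emph{discriminant} of the form $a_{11}\theta_1^2+a_{12}\theta_1\theta_2+a_{22}\theta_2^2$ is $a_{12}^2-4a_{11}a_{22}$.

\begin{lemma}[Quadratic polynomials]\label{lem:quad}
Let $\theta_1,\theta_2$ be independent with densities bounded by $\phi$. Let $g(\theta_1,\theta_2)$ be a quadratic polynomial whose part of degree two has discriminant $\Delta>0$. If $32\phi^2\tau/\sqrt\Delta\le u\le1$, then $\PP{|g|\le\tau}\le u(1+\log(1/u))$.
\end{lemma}

\begin{proof}
Fix $\theta_2$ and write $g=g_2\theta_1^2+g_1\theta_1+g_0$. Put $h=g_1^2-4g_2g_0$. We claim that the set of $\theta_1$ with $|g|\le\tau$ has length at most $8\tau/\sqrt{|h|}$ when $h\ne0$. If $8|g_2|\tau\le|h|$, then $(\partial g/\partial\theta_1)^2=|h+4g_2g|\ge|h|/2$ on this set. As $g$ takes each value at most twice, the length is at most $4\tau/\sqrt{|h|/2}$. Otherwise, completing the square bounds the length by $2\sqrt{2\tau/|g_2|}\le8\tau/\sqrt{|h|}$.

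As a function of $\theta_2$, $h$ is quadratic with leading coefficient $\Delta$. Thus $|h|\ge\Delta Y^2$, where $Y$ is the distance from $\theta_2$ to the nearer of the real parts of the two roots. We have $\PP{Y\le y}\le4\phi y$, and therefore
\[
\PP{|g|\le\tau}\le\mathbb E\min\Bigl\{1,\frac{8\phi\tau}{\sqrt\Delta\,Y}\Bigr\}\le\int_0^1\min\{1,u/z\}\,dz=u(1+\log(1/u)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
For an edge $t\to z$, the effect $\Lambda_{wz}$ is an affine function of $\beta_{tz}$. Its slope $\Lambda_{wt}$ does not depend on $\beta_{tz}$. Since $L\ge4$, a union bound gives $\PP{\cH^c}\le2p^3\phi L^{-5}\le\delta/8$.

For the main claims we study $f=((\Sigma_{FF})^{-1})_{xy}$ as a function of the weights. On $\cE_\kappa$ we have $|f|/\kappa\le|\rho_F(x,y)|\le\kappa|f|$. We will show that on the events in (i) and (ii), either $f$ has a large derivative or its numerator has a nondegenerate saddle.

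Let $\eta\in(0,1)$ be a parameter. We write $u\lesssim v$ if $u\le L^{c}v$ for a constant $c$ that depends only on $a$, and in particular not on $\eta$ or $\tau$. For (i) we take $a=1$. Finitely many steps below require that $\eta$ is \emph{small}, meaning $\eta\le L^{-c}$ for such a constant. At the end we fix $\eta$ as a power of $L$ that meets all these requirements.

\emph{Step 0: identities.} Put $U=V\setminus F$. Let $b_w$ be the column of $I-B$ indexed by $w$, so that
\[
\Theta:=\Sigma^{-1}=\sum_w b_wb_w^T/\omega_w .
\]
Let $q_v=(\xi_v,\xi_v')$ be the coefficients of $X_x$ and $X_y$ in the linear regression of $X_v$ on $X_F$. Thus $q_x=(1,0)$, $q_y=(0,1)$, and $q_v=0$ for the other $v\in F$. The vectors $\Theta\xi$ and $\Theta\xi'$ vanish on $U$, and
\[
f=\xi^T\Theta\xi'=(\Theta\xi)_y=(\Theta\xi')_x .
\]
Put $r_w=q_w-\sum_i\beta_{iw}q_i$, and write $[u,v]=u_1v_2+u_2v_1$ for $u,v\in\R^2$. The derivatives of $\xi$ and $\xi'$ are supported on $U$, so
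\begin{equation}\label{eq:grad}
\frac{\partial f}{\partial\beta_{iw}}=\xi^T\frac{\partial\Theta}{\partial\beta_{iw}}\xi'=-\frac{[r_w,q_i]}{\omega_w}.
\end{equation}
Expanding $\xi'_v(\Theta\xi)_v+\xi_v(\Theta\xi')_v$ gives
\begin{equation}\label{eq:scale}
\frac{[r_v,q_v]}{\omega_v}+\sum_{w\in\CH(v)}\beta_{vw}\frac{\partial f}{\partial\beta_{vw}}
=\begin{cases}f&\text{if }v\in\{x,y\},\\0&\text{otherwise.}\end{cases}
\end{equation}
On $\cE_\kappa$, the regression of one variable on a set of other variables has residual variance in $[1/\kappa,\kappa]$ and a coefficient vector of norm at most $\kappa$. Hence $\omega_w\in[1/\kappa,\kappa]$ and $|\beta_{iw}|,\|q_v\|\le\kappa$. Also $|\Lambda_{wz}|\le\kappa$, since $\Lambda_{wz}^2\omega_w\le\Sigma_{zz}$.

Call $B$ \emph{flat} if $|f|\le\eta$ and all derivatives \eqref{eq:grad} are at most $\eta$ in absolute value. For flat $B$ in $\cE_\kappa$, equations \eqref{eq:grad} and \eqref{eq:scale} give
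\begin{equation}\label{eq:flat}
|[r_w,q_i]|\lesssim\eta\quad\text{for all }w\text{ and }i\in\FA(w),\qquad\text{and hence}\quad|[r_w,r_w]|\lesssim\eta .
\end{equation}

\emph{Step 1: a large derivative.} Up to sign, $f$ is the ratio of the minors $\det\Theta_{U\cup\{x\},U\cup\{y\}}$ and $\det\Theta_{UU}>0$. The weight $\beta_{iw}$ enters $\Theta$ only through the rank-one term $b_wb_w^T/\omega_w$, so both minors have degree at most two in it. As a function of this weight, $f$ is therefore constant or takes each value at most twice. The set on which $|f|\le\kappa\tau$ and $|\partial f/\partial\beta_{iw}|>\eta$ thus has length at most $4\kappa\tau/\eta$. If $\kappa\tau\le\eta$, it follows that
\begin{equation}\label{eq:nonflat}
\PP{|f|\le\kappa\tau,\ B\text{ is not flat}}\le 2p^2\phi\kappa\tau/\eta .
\end{equation}

\emph{Step 2: flat points have a junction.} Let $B$ be flat and belong to the event in (i) or (ii). We show that there is a vertex $w$, which we call a \emph{junction}, such that
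\begin{equation}\label{eq:junction}
|\det(q_i,q_j)|\gtrsim1\ \text{ for some }i,j\in\FA(w),\qquad|\Lambda_{wz}|\gtrsim1\ \text{ for some }z\in F .
\end{equation}
In (i), let $w$ be the head of the edge between $x$ and $y$, or their common child in $F$. Then \eqref{eq:junction} holds with $\{i,j\}=\{x,y\}$ and $z=w$.

In (ii), block inversion shows that the $(x,y)$ entry of the inverse covariance matrix of $X_{F\cup\{t\}}$ equals $f+\xi_t\xi_t'/\sigma_t^2$. Here $\sigma_t^2\ge1/\kappa$ is the residual variance of $X_t$ given $X_F$. This entry has absolute value at least $L^{-a}/\kappa$. For small $\eta$ we conclude that $\min\{|\xi_t|,|\xi_t'|\}\gtrsim1$.

For $u\in\R^2$, let $\Phi(u)$ be the median of $u_1$, $u_2$ and $-u_2$. This function is 1-Lipschitz, it is linear on every line through the origin, and $|\Phi(u)|=\min\{|u_1|,|u_2|\}$. Put $d_w=\Phi(q_w)-\sum_i\beta_{iw}\Phi(q_i)$. Solving this triangular system gives
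\[
\Phi(q_t)=\sum_w\Lambda_{wt}\,d_w .
\]
The left side is $\gtrsim1$ in absolute value, and all factors on the right are $\lesssim1$. So some $w$ has $|\Lambda_{wt}|\gtrsim1$ and $|d_w|\gtrsim1$. If $z\in F$ is a child of $t$, then $\cH$ gives $|\Lambda_{wz}|\gtrsim1$.

Let $\gamma$ be the maximum of $|\det(q_i,q_j)|$ over $i,j\in\FA(w)$, and let $q_l$ be the longest of these vectors. It is nonzero because $d_w\ne0$. Each $q_i$, $i\in\FA(w)$, lies within distance $\min\{\|q_l\|,\gamma/\|q_l\|\}\le\sqrt\gamma$ of the line spanned by $q_l$. Projecting onto this line, on which $\Phi$ is linear, we obtain
\[
|d_w|\le|\Phi(r_w)|+2p\kappa\sqrt\gamma .
\]
By \eqref{eq:flat}, $\Phi(r_w)^2\le|[r_w,r_w]|/2\lesssim\eta$. For small $\eta$ this forces $\gamma\gtrsim1$, which proves \eqref{eq:junction}.

\emph{Step 3: a junction gives a saddle.} Let $B$, $w$, $i$, $j$ and $z$ be as in Step 2. By \eqref{eq:flat} and \eqref{eq:junction}, $\|r_w\|\lesssim\eta$. We may assume that both $i$ and $j$ are parents of $w$. Indeed, if $j=w$, then
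\[
\det(q_i,q_w)=\det(q_i,r_w)+\sum_l\beta_{lw}\det(q_i,q_l),
\]
so for small $\eta$ some parent $l$ can replace $w$.

Write $b=b_w$ and $\omega=\omega_w$. The fraction of the variance of $\varepsilon_w=b^TX$ that is linearly explained by $X_F$ is
\[
\pi=1-b_U^T(\Theta_{UU})^{-1}b_U/\omega\ \ge\ \mathrm{corr}(\varepsilon_w,X_z)^2=\Lambda_{wz}^2\,\omega/\Sigma_{zz}\gtrsim1 .
\]
Let $\Theta^\circ=\Theta-bb^T/\omega$. Then $\Theta^\circ_{UU}\succeq\pi\Theta_{UU}$, so $\Theta^\circ_{UU}$ is invertible. Let $H$ be its inverse, padded with zeros to a $p\times p$ matrix. We have $\|H\|\le\kappa/\pi\lesssim1$.

Let $\xi^\circ,\xi'^\circ$ be the vectors that agree with $\xi,\xi'$ on $F$ and for which $\Theta^\circ\xi^\circ$ and $\Theta^\circ\xi'^\circ$ vanish on $U$. Put $q_v^\circ=(\xi_v^\circ,\xi_v'^\circ)$ and $f^\circ=(\xi^\circ)^T\Theta^\circ\xi'^\circ$. None of $H$, $q^\circ$, $f^\circ$ depends on the weights of edges into $w$. Put $\ell=q_w^\circ-\sum_l\beta_{lw}q_l^\circ$. For all values of the weights into $w$,
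\begin{equation}\label{eq:update}
\frac1\pi=1+\frac{b^THb}{\omega},\qquad q_v=q_v^\circ-\frac{(Hb)_v}{\omega}\,r_w,\qquad r_w=\pi\ell,\qquad f=f^\circ+\frac{\pi\ell_1\ell_2}{\omega}.
\end{equation}
The first identity is the Sherman--Morrison formula, and the second restates that $\Theta\xi$ and $\Theta\xi'$ vanish on $U$. The third follows by multiplying the second by $b_v$ and summing over $v$. The fourth follows from $f=(\xi^\circ)^T\Theta\xi'$. Consequently,
\[
g:=\omega f/\pi=\ell_1\ell_2+f^\circ(\omega+b^THb)
\]
is a quadratic polynomial in $\theta=(\beta_{iw},\beta_{jw})$. Its part of degree two is
\[
(\theta_1\xi_i^\circ+\theta_2\xi_j^\circ)(\theta_1\xi_i'^\circ+\theta_2\xi_j'^\circ)+f^\circ\,\theta^TH_{\{i,j\},\{i,j\}}\theta .
\]
The first summand has discriminant $\det(q_i^\circ,q_j^\circ)^2$. At our point $B$, \eqref{eq:update} gives $\|q_v-q_v^\circ\|\lesssim\eta$ and $|f^\circ|\lesssim\eta$. The discriminant $\Delta$ of the whole form therefore satisfies $|\Delta-\det(q_i,q_j)^2|\lesssim\eta$. For small $\eta$ we get $\Delta\gtrsim1$. Moreover, $|g|\lesssim\tau$.

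\emph{Step 4: conclusion.} Fix $\eta=L^{-c}$, with $c$ depending only on $a$, small enough for Steps 2 and 3. If $\kappa\tau>\eta$, the asserted bounds exceed one for large $c(a)$. Otherwise \eqref{eq:nonflat} covers the points that are not flat. At a flat point of the event, there are a vertex $w$ and two parents $i,j$ for which $\Delta$ is defined, $\Delta\gtrsim1$ and $|g|\lesssim\tau$. For a fixed triple $(w,i,j)$, the first two conditions do not involve $\theta$. Conditioning on all other weights, Lemma~\ref{lem:quad} shows that the three conditions hold together with probability $\lesssim\tau\log(1/\tau)$. A union bound over at most $p^3$ triples completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The ideal run.} Consider the run that uses the true moral graph in each round and accepts exactly the valid candidates. It has at most $p$ rounds and depends only on $G$ and $N$. Its sets $A$ are ancestral, and by Lemma~\ref{lem:valid}(ii) its final moral graph has no spurious edge. The recorded edges therefore form the skeleton of $G$.

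Let $u\to t\leftarrow v$ be a v-structure. As long as $t\in A$, the edge $uv$ is spurious. Hence $t$ is removed in some round, and $u,v$ remain after that round. Conversely, the neighbors of $t$ that remain after its removal are parents of $t$. So the ideal run finds exactly the v-structures of $G$ and returns $G^*$. It remains to show that the algorithm follows this run.

\emph{Conditions on the weights.} We require the following in every round of the ideal run.
\begin{itemize}
\item[(P1)] Consider the triples $(u,v,S)$ for which $\hat\rho_S(u,v)$ is used to form $M$, in (T1), or in (T3) for a valid candidate. If $u,v$ are adjacent in $G$ or have a common child in $S$, then $|\rho_S(u,v)|>2\lambda_0$.
\item[(P2)] For each valid candidate and each common child $t\in T$ of $x,y$, we have $|\rho_{F\cup\{t\}}(x,y)|>2\lambda_1$.
\item[(P3)] For each candidate and each $t\in T$ with a child in $F$, we have $|\rho_F(x,y)|>2\lambda_0$ or $|\rho_{F\cup\{t\}}(x,y)|<\lambda_1/2$.
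\end{itemize}
The list of these conditions does not depend on $B$. Each round has at most $2p^3N$ candidates. By Lemma~\ref{lem:valid}(i), at most $p^2$ of them are valid. So (P2) consists of at most $p^4$ conditions, while (P1) and (P3) together consist of at most $8p^6N$.

By Lemma~\ref{lem:anti}(i), we can choose an absolute constant $c_1\ge2$ such that (P2) fails on $\cE_\kappa$ with probability at most $\delta/8$. Let $c'=\max\{c(1),c(c_1+1)\}$. By both parts of the lemma, (P1) or (P3) fails on $\cE_\kappa\cap\cH$ with probability at most
\[
8p^6N\cdot L^{c'}\cdot2\lambda_0\log(1/\lambda_0)\le16p^6L^{c'-c_0}(c_0\log L+p).
\]
This is at most $\delta/4$ for a large absolute constant $c_0\ge c_1$.

\emph{Sampling error.} Given $B$, an invertible linear map sends $X$ to the vector of standardized errors. The sample second moment matrix of that vector differs from $I$ by at most $p^2\mu/n$ in expected squared Frobenius norm. Put $h=\lambda_0/4$, and choose $c$ so that $n\ge2p^2\mu/(\delta h^2)$. By Markov's inequality, with probability at least $1-\delta/2$,
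\[
(1-h)\Sigma\preceq S_n\preceq(1+h)\Sigma .
\]
These inequalities pass to principal submatrices and Schur complements, and hence to all $2\times2$ partial covariance matrices. Scale such a population matrix to have unit diagonal. Each entry of its sample version then differs from the population entry by at most $h$. It follows that $|\hat\rho-\rho|\le2h=\lambda_0/2$ for all partial correlations simultaneously.

\emph{The actual run.} On $\cE_\kappa$, this bound and (P1)--(P3) hold outside an event of probability $\delta/8+\delta/8+\delta/4+\delta/2=\delta$. Assume that they hold, and that the two runs agree up to some round. By (P1) and d-separation, the algorithm finds the true moral graph, so it examines the same candidates as the ideal run.

A valid candidate passes (T1) by Lemma~\ref{lem:valid}(i). Since $T$ is terminal, the common neighbors of $x,y$ in $T$ are common children, and the edges meeting $T$ belong to $G$. So it passes (T2) by (P2) and (T3) by (P1). For an invalid candidate we apply Lemma~\ref{lem:invalid}. In case (a) it fails (T1) by (P1). In case (b) it fails (T1) or (T2) by (P3). In case (c) it fails (T3), because the population partial correlation is zero. Hence the runs also agree in this round.

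Finally, $S_n$ is computed in $O(np^2)$ operations. Every run has at most $p$ rounds, each with at most $2p^3N$ candidates. Each candidate requires $O(p^3N)$ partial correlations.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The graphs.} For $j<m$, let $u_j\to v_j$ be the edge omitted from $P_j$, and let $w$ lie in a later block. Then $u_j\to w\leftarrow v_j$ is a v-structure. Any other $v\in P_j$ is not a collider between $u_j$ and $v_j$. In every equivalent DAG it is therefore a parent of one of them, and so $v\to w$ by acyclicity. Thus all edges between blocks are directed in $G_\cP^*$. This gives the bound on undirected cliques, and shows that $w\dna v$ whenever $w$ is in a later block than $v$. The bound on the in-degree is clear.

Different partitions have different DNA relations. Indeed, let $j$ be the first index with $P_j\ne P_j'$, and pick $v\in P_j\setminus P_j'$ and $w\in P_j'\setminus P_j$. Then $w\dna v$ in $G_\cP$, whereas $w\to v$ in $G_{\cP'}$.

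\emph{The prior.} Let $\nu=1000p^2$, and give the isolated vertices unit variance. If $v$ is in position $i\le km$ of the order defined by $\cP$, draw
\[
\nu/\omega_v\sim\chi^2_{\nu-km+i},\qquad \beta_{uv}\mid\omega_v\sim\mathcal N(0,\omega_v/\nu)\quad\text{independently for }u\in\PA(v).
\]
Do this independently for all such $v$. Write $\mathbb P_\cP$ for the resulting joint law of the parameters and the data.

Let $\Omega$ be the diagonal matrix of error variances and $W=(I-B)\Omega^{-1/2}$, so that $\Sigma^{-1}=WW^T$. The off-diagonal entries of $W$ are zero or $\mathcal N(0,1/\nu)$. Using $|\sqrt z-1|\le|z-1|$ on the diagonal and $p\ge4$, we get
\[
\mathbb E\|W-I\|_F^2\le p\Bigl(\frac2\nu+\frac{p^2}{\nu^2}\Bigr)+\frac{p^2}{2\nu}\le\frac{2p^2}{\nu}=0.002 .
\]
Since $\|W-I\|_F\le1/4$ implies $\cE_2$, we have $\mathbb P_\cP\{\cE_2^c\}\le0.032$.

Given the variances, the weights are independent. If all $\omega_v\ge1/2$, their densities are at most $\sqrt{\nu/\pi}\le20p$. Otherwise $\cE_2$ cannot occur. So an estimator that satisfies \eqref{eq:risk}, or its variant in (ii), also satisfies it under $\mathbb P_\cP$.

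Let $\mathbf x_v\in\R^n$ be the observations of $X_v$, and let $\mathcal A_\cP$ be the event that $\sum_{j<m}\|\mathbf x_{u_j}\|^2\le10(m-1)n$. Markov's inequality gives $\mathbb P_\cP\{\cE_2\setminus\mathcal A_\cP\}\le0.2$. Let $\mathcal S_\cP$ be the event that the output counts as correct for $G_\cP$. Then
\begin{equation}\label{eq:success}
\mathbb P_\cP\{\mathcal S_\cP\cap\mathcal A_\cP\}\ge1-0.5-0.032-0.2>1/4 .
\end{equation}

\emph{A common reference law.} Now restore the $m-1$ omitted edges, and draw their weights by the same rule. By the Bartlett decomposition, the inverse covariance matrix of $X_1,\dots,X_{km}$ is then Wishart with $\nu$ degrees of freedom and scale matrix $I/\nu$. This law is invariant under permutations of the variables; see also \citep{geiger}. The resulting law $\mathbb P_0$ of the data is thus the same for all $\cP$.

Under both $\mathbb P_\cP$ and $\mathbb P_0$, the density of the data factorizes along the order defined by $\cP$. Given $\omega_v$ and the observations of the earlier variables,
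\[
\mathbf x_v\sim\mathcal N_n(0,\omega_v\Psi_v),\qquad\Psi_v=I+\nu^{-1}\sum_{u\in\PA(v)}\mathbf x_u\mathbf x_u^T ,
\]
and $\omega_v$ is independent of those earlier observations. Only the factors for $v_1,\dots,v_{m-1}$ differ between the two laws. For $v=v_j$, the law $\mathbb P_0$ replaces $\Psi_v$ by $\Psi_v'=\Psi_v+\mathbf x_{u_j}\mathbf x_{u_j}^T/\nu$. Since $\Psi_v'\succeq\Psi_v\succeq I$, the ratio of the two normal densities is at most
\[
(\det\Psi_v'/\det\Psi_v)^{1/2}\le(1+\|\mathbf x_{u_j}\|^2/\nu)^{1/2}.
\]
This bound does not depend on $\omega_v$, so it survives integration over $\omega_v$. By the inequality of arithmetic and geometric means, the likelihood ratio of the data under $\mathbb P_\cP$ and $\mathbb P_0$ is at most $(1+10n/\nu)^{(m-1)/2}$ on $\mathcal A_\cP$.

Let $J=(km)!/(k!)^m$ be the number of partitions, and suppose that no output is correct for more than $J_0$ of them. Summing \eqref{eq:success} over $\cP$ gives
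\[
J/4\le(1+10n/\nu)^{(m-1)/2}\sum_\cP\mathbb P_0\{\mathcal S_\cP\}\le(1+10n/\nu)^{(m-1)/2}J_0 ,
\]
that is,
\begin{equation}\label{eq:count}
n+100p^2\ge100p^2\,\bigl(J/(4J_0)\bigr)^{2/(m-1)} .
\end{equation}

\emph{Part (i).} Here $J_0=1$. The bounds $(km)!\ge(km/e)^{km}$ and $k!\le e\sqrt k\,(k/e)^k$ give $J\ge m^{km}/(e\sqrt k)^m$. Since $m\ge2$ and $p\ge2k$, the right side of \eqref{eq:count} is at least
\[
\frac{400k^2}{16e^4k^2}\,m^{2km/(m-1)}\ge\tfrac13\,m^{2km/(m-1)} .
\]

\emph{Part (ii).} As $k\ge3$, both blocks are connected. After re-rooting a block at $v$ as in Lemma~\ref{lem:root}, shortest paths from $v$ within the block are directed. So there are no DNA relations within a block, and $D^{\dna}(G_\cP)=P_2\times P_1$. A correct output contains at least $\alpha k^2$ of these pairs. It therefore involves at least $2\sqrt\alpha\,k$ vertices, and it determines their blocks. Hence $J_0\le4^{k(1-\sqrt\alpha)}$. As $J\ge4^k/(2\sqrt k)$, the right side of \eqref{eq:count} is at least $400k^2\,16^{\sqrt\alpha\,k}/(64k)\ge4^{\sqrt\alpha\,p}$.
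\end{proof}

\subsection{Proofs of the applications}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
For the upper bounds, apply Theorem~\ref{thm:upper} with $\phi=20p$, $\kappa=2$, $\delta=1/2$ and $\mu=3$. Then use \eqref{eq:Nbound} and $\binom{d+1}{\le s}\le(e(d+1)/s)^s$. For the lower bounds, apply Theorem~\ref{thm:lower}(i) to a class $\mathcal G_{k,m}$ contained in the given class. In (i), take $m=2$ and $k=\lfloor\log_4N\rfloor$, so that $N(G_\cP)\le4^k\le N$ and $16^k\ge N^2/16$. In (ii), take $m=2$ and $k=\lfloor(d+1)/2\rfloor\ge d/2$. In (iii), take $k=s$ and $m=\lfloor(d+1)/s\rfloor$. The algorithm returns the CPDAG, and the CPDAG determines the DNA relations, so the bounds hold for both targets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:er}]
Cliques of size at most two contribute at most $p^2$ to \eqref{eq:N}. Suppose that a chain component $C$ has $r$ outside parents and contains a clique of size $k\ge3$. This clique contributes at most $2^{k+r}$.

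Let $v$ be the first vertex of $C$ with at least $k-1$ parents in $C$, and let $u$ be the last of these parents. They form a clique, since $G_C$ has no v-structure, and $u$ has at most $k-2$ parents in $C$. Hence $v$ has exactly $k-1$ parents in $C$, and $\PA(v)=\PA(u)\cup\{u\}$. So $\FA(v)$ consists of a clique of size $k$ and $r$ further common parents of $u$ and $v$. Summing over the position $j$ of $v$, the expected number of such configurations is at most
\[
\binom{k+r-2}{r}q^{\binom k2+2r}\sum_{j\ge k+r}\binom{j-1}{k+r-1}(1-q)^{j-k-r}=\binom{k+r-2}{r}q^{k(k-3)/2+r}.
\]
Multiply this by $(3/2)^{k+r}$ and sum over $r\ge0$ and $k\ge3$. For $q\le1/2$, the result is at most $\sum_{k\ge3}(3/2)^k4^{k-1}2^{-k(k-3)/2}<\infty$. The probability of a configuration with $k+r>2\log_2p$ is thus $O((2/3)^{2\log_2p})=O(1/p)$. This proves the first claim.

For centered weights, the products of weights along distinct paths are uncorrelated. Hence $\mathbb E\operatorname{tr}\Sigma\le2p(1+q\sigma^2)^p\le2p^2$. Also $\mathbb E\operatorname{tr}\Sigma^{-1}\le p+\binom p2\le p^2$. So $\cE_\kappa$ holds for $\kappa=3p^2/\delta$ with probability at least $1-\delta$. Now apply Theorem~\ref{thm:upper} conditionally on $G$, with $N=\min\{p^2,2^p\}$.
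\end{proof}

\end{document}
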